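# Approximating Arbitrary Graphs by Community Networks in the Resistance Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The renormalized resistance distance is used to monitor the community structure of networks that change over time. Its statistical theory has been developed on stochastic blockmodels. We ask how much generality is lost by this choice of model.

We prove that every large graph on $n$ vertices lies within distance $\varepsilon n^2$ of a network made of $O(\varepsilon^{-3})$ communities joined by bottlenecks. The exponent $3$ is optimal: a construction based on the two-dimensional grid requires $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ communities. For the $\ell_p$ version of the distance with $p\ge2$, the exact order is $\varepsilon^{-p-1}$.

As a consequence, $(3+o(1))\log_2(1/\varepsilon)$ bits per vertex are necessary and sufficient to describe a graph up to distance $\varepsilon n^2$. We also treat relative errors in the effective resistance, and growing networks.

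## 1 Introduction

A common way to monitor an evolving network is to measure a distance between its snapshots. Distances built on the effective resistance suit this task because they respond to the bottlenecks between communities [13, 18]. Their statistical guarantees have been obtained on the stochastic blockmodel. Wills and Meyer [17] use the *renormalized resistance distance* to detect a new edge between two communities, and Meyer [12] studies the mean of a sample of blockmodels in a resistance metric.

The goal of this work is to understand how special the blockmodel is from the point of view of this distance. Can every graph be imitated by a community network? If so, how many communities are needed?

Such questions have been studied for other distances. For the cut distance between dense graphs, $2^{\Theta(\varepsilon^{-2})}$ blocks are sufficient [7] and necessary [2]. Lovász and Szegedy [10] obtain polynomially many blocks when a bipartite pattern is excluded, by bounding the packing numbers of the rows of the adjacency matrix. Ferguson and Meyer [5] approximate large graphs by blockmodels in a spectral pseudo-metric.

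Less is known for the effective resistance. In graphs with large degrees and a spectral gap, it is close to the sum of the two inverse degrees [16]. For trees, Elek and Tardos [4] describe the limits of the distance by a core tree with pendant lengths. Alev et al. [1] cut any graph into pieces of small resistance diameter, but the number of pieces can grow with $n$. Sketches of size $\widetilde O(n/\varepsilon)$ preserve all resistances [9]. The random projection of [14] preserves a typical resistance in dimension $O(\varepsilon^{-2})$, but rounding its coordinates produces exponentially many classes of vertices. We know of no earlier polynomial bound for general graphs.

The main contribution of this work is such a bound, with the optimal exponent and with no assumption on the graph. The key step is an inequality for vertices that lie at the same resistance from a base point.

Sections 2, 3 and 4 introduce the notation, the distances and the models. Section 5 states the results, and Section 6 describes the networks that show their optimality. Section 7 discusses the scope of the results. The main proofs are in Appendix B.

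## 2 Preliminaries and Notation

A *graph* is simple, undirected and unweighted, and may be disconnected. A *network* is a finite set $V$ with symmetric conductances $c_{xy}\ge0$. Its energy form is
$$\mathcal E(f,h)=\sum_{\{x,y\}}c_{xy}\,(f(x)-f(y))(h(x)-h(y)).$$

Throughout, $1\le p<\infty$ is fixed and $q=\max(2,p)$. Matrix norms are entrywise and normalized:
$$\|M\|_p=\Big(n^{-2}\sum_{u,v\le n}|M_{uv}|^p\Big)^{1/p}.$$
Given a partition of $[n]$, a matrix is *block-constant* if its $(u,v)$ entry depends only on the blocks of $u$ and $v$.

### 2.1 Effective Resistance

We write $r(u,v)\in[0,\infty]$ for the effective resistance. It is a metric on each component, and it does not increase when conductances increase. We use three classical facts about connected networks [3, 11, 15].

**Potentials.** For vertices $o,v$, the function $g(x)=\frac12\big(r(o,x)+r(o,v)-r(x,v)\big)$ is the potential of the unit current from $v$ to $o$. That is,
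$$\mathcal E(g,h)=h(v)-h(o)\quad\text{for every }h.\tag{2.1}$$

**Kron reduction.** Every nonempty $S\subseteq V$ carries conductances $c^S_{xy}\ge0$ whose energy form is $\mathcal E_S(\phi,\psi)=\mathcal E(\tilde\phi,\tilde\psi)$, where the tilde denotes harmonic extension to $V$. Resistances between points of $S$ are the same in both networks.

**Foster's identity.** Applied to the reduced network, it reads
$$\sum_{\{x,y\}\subseteq S}c^S_{xy}\,r(x,y)=|S|-1.\tag{2.2}$$

## 3 Resistance Metrics

**Definition 1** ([13, 17]). The renormalized resistance is $R_{uv}=r(u,v)/(1+r(u,v))$, with $R_{uv}=1$ if $u$ and $v$ are disconnected. For graphs $G,H$ on $[n]$, put
$$\rho_p(G,H)=\|R^G-R^H\|_p .$$

The distance of Wills and Meyer is $\mathrm{RD}=\frac{n^2}{2}\rho_1$. We often work with
$$F(u,v)=1-R_{uv}=\frac1{1+r(u,v)}.$$

**Lemma 1.** *Changing one conductance from $c$ to $c'$ changes each $R_{uv}$ by at most $|c-c'|$. If $c,c'>0$, the change is also at most $|1/c-1/c'|$.*

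*Proof.* The quantity $1/r(u,v)$ is the least energy of a function $f:V\to[0,1]$ with $f(u)=1$ and $f(v)=0$. It therefore changes by at most $|c-c'|$. When finite, $r(u,v)$ is the least energy of a unit flow carrying at most $1$ on each edge. It therefore changes by at most $|1/c-1/c'|$. Finally, $R$ is a $1$-Lipschitz function of $r$, and also of $1/r$. ∎

## 4 Graph Models

A bottleneck of resistance of order one can be formed by a bounded number of edges. We therefore let a blockmodel contain a bounded number of individual vertices besides its communities.

**Definition 2** (Blockmodel with connectors). Partition $[n]$ into at most $K$ blocks, called *communities*, and at most $T$ further blocks of size one, called *connectors*. A *$(K,T)$-blockmodel* is a random graph with independent edges whose probabilities depend only on the blocks of the endpoints.

**Definition 3** (Number of communities). Let $K_p(\varepsilon)$ be the least $K$ for which there exist $T$ and $n_0$ with the following property. For every graph $G$ on $n\ge n_0$ vertices, some $(K,T)$-blockmodel $H$ satisfies $\mathbb E\,\rho_p(G,H)\le\varepsilon$.

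**Remark 1.** The number $T$ does not depend on $n$. The connectors play the role of the exceptional set in a regularity lemma.

## 5 Main Results

### 5.1 Informal Presentation of the Results

Two vertices can be placed in the same community when their rows of $R$ are close. They need not be close to each other in the graph. For $p\le2$, we count the distinguishable rows in three steps.

1. Fix a base point, and consider the vertices whose resistance to it lies between $j-1$ and $j$. A pendant resistor at each of them produces a point at resistance exactly $j$.
2. Among $s$ points of such a sphere, Foster's identity gives weights on pairs with total mass $s-1$. Conservation of current bounds the weighted sum of squared distances between their rows by $2$. Hence only $O(\varepsilon^{-2})$ rows can be pairwise $\varepsilon$ apart. A refined form of this bound can be summed over $j$.
3. Rounding the pendant resistances costs another factor $1/\varepsilon$.

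### 5.2 The Number of Communities

**Theorem 1.** *There are constants $c,C>0$, depending only on $p$, such that for all small $\varepsilon$,*
$$\frac{c\,\varepsilon^{-3}}{\log^2(1/\varepsilon)}\le K_p(\varepsilon)\le C\varepsilon^{-3}\qquad(1\le p<2),$$
$$c\,\varepsilon^{-p-1}\le K_p(\varepsilon)\le C\varepsilon^{-p-1}\qquad(p\ge2).$$
*The upper bounds are attained by a deterministic $H$ whose communities are cliques, with a number of connectors polynomial in $1/\varepsilon$.*

*The same bounds hold for the least number of blocks that suffices to approximate every matrix $R^G$ by a block-constant matrix, within $\varepsilon$ in $\|\cdot\|_p$.*

In particular, an ordinary stochastic blockmodel with polynomially many blocks approximates any large graph. The upper bounds come from the following structure theorem, which applies to every vertex and to any weighting of the vertices.

**Theorem 2.** *Let $\mu$ be a probability measure on the vertex set $V$ of a network, and let $0<\varepsilon\le1$.*

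*(a) There is a set $Z\subseteq V$ of at most $11(8/\varepsilon)^q$ hubs such that every $u\in V$ has a hub $z(u)\in Z$ and a length $\ell(u)\in[0,1]$ with*
$$\left\|\frac1{1+r(u,\cdot)}-\frac1{1+\ell(u)+r(z(u),\cdot)}\right\|_{L^p(\mu)}\le\varepsilon .$$

*(b) There is a partition of $V$ into $O(\varepsilon^{-q-1})$ blocks such that $\|R_{u\,\cdot}-R_{u'\,\cdot}\|_{L^p(\mu)}\le\varepsilon$ whenever $u,u'$ share a block.*

Thus, seen from the rest of the network, every vertex looks like a hub with a resistor in series.

### 5.3 Counting, Relative Errors and Growing Networks

Let $\mathcal N_p(n,\varepsilon)$ be the least number of $\rho_p$-balls of radius $\varepsilon$ that cover all graphs on $[n]$.

**Theorem 3.** *As $\varepsilon\to0$, both $\liminf_n\frac1n\log\mathcal N_p(n,\varepsilon)$ and $\limsup_n\frac1n\log\mathcal N_p(n,\varepsilon)$ equal*
$$(q+1)\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$

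The renormalization singles out resistances of order one. At the price of two logarithms, one partition handles all scales.

**Theorem 4.** *For every connected graph on $n\ge2$ vertices and every $0<\varepsilon\le1$, there is a symmetric block-constant matrix $B\ge0$ with $O(\varepsilon^{-3}\log^2n)$ blocks such that*
$$\frac1{n^2}\sum_{u,v}\frac{|r(u,v)-B_{uv}|}{r(u,v)+B_{uv}}\le\varepsilon ,$$
*where $0/0=0$. The exponent $3$ cannot be lowered, whatever power of $\log n$ is allowed.*

**Remark 2.** The general renormalization in [17] is $r/(r+\beta)$. Since $\big|\frac a{a+\beta}-\frac b{b+\beta}\big|\le\frac{|a-b|}{a+b}$, the partition of Theorem 4 serves all $\beta>0$ at once.

In the growing blockmodel of [17], a vertex keeps its community forever. For general growing networks, this requirement has an exponential cost. As in [17], vertices that have not yet arrived are treated as isolated.

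**Theorem 5.** *Let $\varepsilon$ be small, and let $G_1\subseteq G_2\subseteq\cdots$ be graphs on $[n]$. There is a single partition into $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ blocks for which every $R^{G_t}$ is within $\varepsilon$, in $\|\cdot\|_1$, of a block-constant matrix. Some sequences require $\exp(\Omega(1/\varepsilon))$ blocks.*

The five theorems are proved in Appendix B.

## 6 Analysis of Two Extremal Networks

Call a set $X$ of vertices *$\delta$-separated* if the rows of $(R_{xy})_{x,y\in X}$ are pairwise at distance at least $\delta$, in $L^p$ of the uniform measure on $X$.

Both examples start from a set of core vertices. To each core vertex $x$ we attach $J$ leaves $(x,a)$, through resistances $a\in\{1/J,2/J,\dots,1\}$. The set $X$ consists of these leaves.

- **The torus.** The core is the nearest-neighbor grid on $(\mathbb Z/N\mathbb Z)^2$, with equal conductances scaled so that the mean resistance between two independent uniform core vertices is $1$. We take $J=\lceil N\log N\rceil$.
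- **The star.** The core consists of $M=\lfloor J^p\rfloor$ vertices, each joined to a common center by a resistance $1/2$.

**Proposition 1.** *For all small $\delta$, the torus provides a $\delta$-separated set of size $\Theta(\delta^{-3}/\log^2(1/\delta))$, and the star provides one of size $\Theta(\delta^{-p-1})$.*

Moving to a neighboring core vertex of the torus changes a typical resistance slightly. Moving to another core vertex of the star changes a few resistances by a constant. The second effect takes over at $p=2$.

## 7 Discussion

The polynomial bound depends on the electrical nature of $r$. It fails for the shortest-path distance: in the Erdős–Rényi graph with edge probability $1/2$, the distances $1$ and $2$ form a random pattern that no bounded partition approximates.

Nor does the bound follow from $r$ being both a metric and a squared Euclidean distance. The normalized Hamming distance on $\{0,1\}^k$ has both properties. Two points that differ in at least $k/4$ coordinates have rows $\Omega(k^{-1/2})$ apart in $L^1$, and exponentially many points pairwise differ this much. The analogue of Theorem 2(b) would thus need $\exp(\Omega(\varepsilon^{-2}))$ blocks.

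Theorem 1 concerns changes of order $n^2$ in $\mathrm{RD}$. The test of Wills and Meyer operates at a finer scale within one model, so the two results are complementary. When most resistances tend to zero, as in their model, Theorem 4 is the informative statement.

The exponent of $K_p$ is determined for every $p$, but for $p<2$ a factor $\log^2(1/\varepsilon)$ remains between our bounds. We have not optimized the number of connectors, or the logarithms in Theorems 4 and 5.

## A Notation

Implied constants depend only on $p$, and logarithms are natural unless a base is shown.

| Symbol | Meaning |
|---|---|
| $r$, $R$, $F$ | effective resistance, $r/(1+r)$, and $1/(1+r)$ |
| $q$ | $\max(2,p)$ |
| $W$ | the matrix $R$ restricted to a marked set $X$ |
| $W^\tau$ | the $n\times n$ matrix $(W_{\tau(u)\tau(v)})$, for a labeling $\tau:[n]\to X$ |
| balanced labeling | a labeling that uses every label equally often |

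## B Proofs of the Main Results

### B.1 An Inequality on Resistance Spheres

**Lemma 2.** *In a connected network, let $S$ be a nonempty set on which $r(o,\cdot)$ is constant. There are weights $w_{xy}\ge0$ on the pairs of $S$, with sum $|S|-1$, that have the following property. For every vertex $v$ and every $\beta>0$, the numbers $t_x=\beta+r(x,v)$ satisfy*
$$\sum_{\{x,y\}\subseteq S}w_{xy}\Big(\frac1{t_x}-\frac1{t_y}\Big)^2\le\frac2{\min_S t^2},\tag{B.1}$$
$$\sum_{\{x,y\}\subseteq S}w_{xy}\Big(\frac{t_x-t_y}{t_x+t_y}\Big)^2\le\log\frac{\max_S t}{\min_S t}.\tag{B.2}$$

*Proof.* Put $w_{xy}=c^S_{xy}r(x,y)$. These weights sum to $|S|-1$ by (2.2). By the triangle inequality,
$$w_{xy}\le c^S_{xy}(t_x+t_y).\tag{B.3}$$

Let $g$ be the potential in (2.1), and let $\phi:S\to\mathbb R$. The difference between $g$ and the harmonic extension of $g|_S$ vanishes on $S$, so it is $\mathcal E$-orthogonal to $\tilde\phi$. By (2.1) and the maximum principle,
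$$\mathcal E_S(g|_S,\phi)=\mathcal E(g,\tilde\phi)=\tilde\phi(v)-\tilde\phi(o)\le\max\phi-\min\phi .$$
Since $r(o,\cdot)$ is constant on $S$, we have $g(x)-g(y)=(t_y-t_x)/2$ for $x,y\in S$. Hence
$$\sum_{\{x,y\}\subseteq S}c^S_{xy}(t_y-t_x)(\phi(x)-\phi(y))\le2(\max\phi-\min\phi).\tag{B.4}$$

For $\phi=t^{-2}$, we have the identity
$$(t_y-t_x)(t_x^{-2}-t_y^{-2})=(t_x+t_y)(t_x^{-1}-t_y^{-1})^2 .$$
Together with (B.3) and (B.4), it gives (B.1). For $\phi=-\log t$, the inequality between the logarithmic and arithmetic means gives
$$(t_y-t_x)\log\frac{t_y}{t_x}\ge\frac{2(t_y-t_x)^2}{t_x+t_y},$$
and (B.2) follows in the same way. ∎

We will bound the size of a separated set by estimating one weighted sum over pairs from both sides. This is similar in spirit to Haussler's packing argument [8]. Here the weights come from the network.

### B.2 Hubs and Pendant Resistors

*Proof of Theorem 2.* It suffices to work in $L^q(\mu)$. Assume first that the network is connected. Fix a vertex $o$, and put $\delta=\varepsilon/8$. For integers $j\ge1$, define
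$$V_j=\{x:\ j-1\le r(o,x)<j\},\qquad b_j=\int\frac{d\mu(v)}{(1+|j-r(o,v)|)^2}.$$
Summing inside the integral gives $\sum_jb_j\le\pi^2/3<10/3$.

To each $x\in V_j$ attach a new leaf $x'$, through a resistance $h_x=j-r(o,x)\in(0,1]$. Resistances within $V$ are unchanged, and $r(o,x')=j$. For $v\in V$ we have $r(x',v)=h_x+r(x,v)$. This identity and the triangle inequality give
$$\tfrac12F(x,v)\le F(x',v)\le\frac1{1+|j-r(o,v)|}.\tag{B.5}$$

*Shells with $b_j<\delta^q$.* Since $q\ge2$, (B.5) shows that each vertex $x$ of such a shell has $\|F(x,\cdot)\|_{L^q(\mu)}\le2b_j^{1/q}<2\delta$. Choose one vertex from the union of these shells, if it is nonempty. Use it as the hub for all of them, with $\ell=0$. The error is at most $4\delta$.

*Shells with $b_j\ge\delta^q$.* Take a maximal set $S\subseteq\{x':x\in V_j\}$ whose rows $F(x',\cdot)$ are pairwise more than $\delta$ apart in $L^q(\mu)$. Integrate (B.1), with $\beta=1$, against $\mu$. Using (B.5) and the inequality $|a|^q\le a^2$ for $|a|\le1$, we obtain
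$$(|S|-1)\delta^q\le2b_j,\qquad\text{so}\qquad |S|\le3b_j\delta^{-q}.$$
By maximality, $V_j$ splits into $|S|$ cells, within each of which the rows $F(x',\cdot)$ are at most $2\delta$ apart.

In each cell, take as hub a vertex $z$ with the largest $h_z$. For $x$ in the cell, put $\ell(x)=h_z-h_x\in[0,1]$. Write $A=1+r(x,v)$ and $B=1+\ell(x)+r(z,v)$. Since $A,B\ge1\ge h_x$,
$$\Big|\frac1A-\frac1B\Big|\le4\Big|\frac1{A+h_x}-\frac1{B+h_x}\Big|=4\,|F(x',v)-F(z',v)| .$$
The error is therefore at most $8\delta=\varepsilon$. The total number of hubs is at most
$$1+3\delta^{-q}\sum_jb_j\le11\delta^{-q}.$$

For a disconnected network, add $\eta>0$ to every conductance. Let $\eta\to0$ along a sequence on which $Z$ and $z(\cdot)$ are fixed and $\ell$ converges. By Lemma 1, the resistances converge in $[0,\infty]$ to the original ones. This proves (a).

For (b), apply (a) with $\varepsilon/3$, and group the vertices according to $z(u)$ and $\lfloor3\ell(u)/\varepsilon\rfloor$. The approximating row is $1$-Lipschitz in $\ell$, so rows in one block are within $\varepsilon$. ∎

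### B.3 From Partitions to Community Networks

The next lemma is a standard passage from rows to blocks; compare [10].

**Lemma 3.** *Let $M$ be a symmetric $n\times n$ matrix with entries in a metric space with distance $d$. Suppose that a partition satisfies $\frac1n\sum_vd(M_{uv},M_{u'v})^p\le\delta^p$ whenever $u,u'$ share a block.*

*(a) Some symmetric block-constant $B$ satisfies $n^{-2}\sum_{u,v}d(M_{uv},B_{uv})^p\le(2\delta)^p$.*

*(b) One can choose a representative in each block so that, if $\tau(u)$ denotes the representative of $u$,*
$$n^{-2}\sum_{\tau(u)\ne\tau(v)}d(M_{uv},M_{\tau(u)\tau(v)})^p\le(2\delta)^p.$$

*Proof.* Let $u,v$ be independent uniform vertices, and draw $u',v'$ independently and uniformly from their blocks. Then $v$ is uniform and independent of $(u,u')$, while $u'$ is uniform and independent of $(v,v')$. Passing through $M_{u'v}$, Minkowski's inequality gives
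$$\mathbb E\,d(M_{uv},M_{u'v'})^p\le(2\delta)^p.$$
For (a), choose the best $(u',v')$ for each unordered pair of blocks. For (b), choose independent uniform representatives. When $u,v$ lie in different blocks, $(\tau(u),\tau(v))$ has the law of $(u',v')$. The bound thus holds in expectation, and so for some choice. ∎

**Lemma 4.** *Let $X$ be a set of $s$ vertices in a network, and let $0<\eta<1$. There is $T=O(s^8\eta^{-3})$, depending only on $s$ and $\eta$, with the following property. For $n\ge T+s\lceil\sqrt n\rceil$ and every $\tau:[n]\to X$, there is a deterministic $(s,T)$-blockmodel $H_\tau$ with*
$$\|R^{H_\tau}-W^\tau\|_p\le\eta+e_n,\qquad e_n=\frac4{\sqrt n}+\Big(\frac{2(T+s\lceil\sqrt n\rceil)}n\Big)^{1/p}.$$
*After identifying $X$ with $[s]$, the graph $H_\tau$ is determined by $\tau$ and a graph $\Gamma$ on $[T]$.*

*Proof.* Reduce the network to $X$, component by component. Put $L=\lceil s^2/\eta\rceil\ge2$, and replace each conductance $c$ by $\min(L,\lfloor Lc\rfloor/L)$. By Lemma 1, each replacement changes $R$ by at most $1/L$. The total change is at most $\eta$.

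Each conductance now has the form $k/L$ with $0\le k\le L^2$. Realize it by $k$ internally disjoint paths of length $L$. For this purpose, reserve $L^2(L-1)$ vertices for each pair, and leave the unused ones isolated. We obtain a graph $\Gamma$ on $T=s+\binom s2L^2(L-1)$ vertices, with $|R^\Gamma_{xy}-W_{xy}|\le\eta$ on $X$.

Place $\Gamma$ on the first $T$ vertices of $[n]$. Distribute the next $s\lceil\sqrt n\rceil$ vertices equally among communities $C_x$, $x\in X$. Put every remaining vertex $u$ in $C_{\tau(u)}$. Finally, make each $C_x\cup\{x\}$ a clique.

This clique meets the rest of the graph only at $x$, and its internal resistances are at most $2/\sqrt n$. Hence $|R^{H_\tau}_{uv}-R^\Gamma_{xy}|\le4/\sqrt n$ for $u\in C_x$ and $v\in C_y$. The rows and columns of the first $T+s\lceil\sqrt n\rceil$ vertices account for the last term of $e_n$. ∎

*Proof of the upper bounds in Theorem 1.* For block-constant matrices, combine Theorem 2(b), with $\mu$ uniform, and Lemma 3(a).

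For blockmodels, put $\delta=\varepsilon/5$ and apply Theorem 2(b) in $L^q$ with error $\delta$. Split the blocks into pieces of size at most $\lceil\delta^qn\rceil$, which adds at most $\delta^{-q}$ blocks. Choose a set $X$ of representatives by Lemma 3(b), so that $|X|=O(\varepsilon^{-q-1})$.

Pairs within a block form a fraction at most $\delta^q+1/n$ of all pairs. Hence
$$\|R^G-W^\tau\|_q\le3\delta+n^{-1/q}.$$
Lemma 4 with $\eta=\delta$ gives $\rho_p(G,H_\tau)\le4\delta+o(1)$, uniformly in $G$. This is at most $\varepsilon$ for large $n$. ∎

### B.4 The Lower Bounds

*Proof of Proposition 1.* Put
$$F^0((x,a),(y,b))=\frac1{1+a+b+r(x,y)}.$$
This equals $F$ off the diagonal. Replacing $F$ by $F^0$ therefore changes the distance between two rows by at most $2|X|^{-1/p}$.

*The torus.* It suffices to treat $p=1$. Let
$$\chi_\xi(x)=e^{2\pi i\xi\cdot x/N},\qquad\lambda_\xi=4\sin^2\frac{\pi\xi_1}N+4\sin^2\frac{\pi\xi_2}N,\qquad\Sigma=\sum_{\xi\ne0}\frac1{\lambda_\xi}.$$
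With edge conductance $\sigma$, diagonalizing the Laplacian gives
$$r(x,y)=\frac2{\sigma N^2}\sum_{\xi\ne0}\frac{1-\chi_\xi(x-y)}{\lambda_\xi}.$$
Our scaling is $\sigma=2\Sigma/N^2$. Thus $r(x,y)=1-\kappa(x-y)$, where $\kappa=\sum_{\xi\ne0}(\Sigma\lambda_\xi)^{-1}\chi_\xi$ is real and $|\kappa|\le1$.

Choose frequencies with $\|\xi\|_\infty\le N/2$. Then $\lambda_\xi\ge16\|\xi\|_\infty^2/N^2$, and at most $8k$ frequencies have $\|\xi\|_\infty=k$. So $\Sigma\le N^2\log N$ for $N\ge3$. For $\xi\in\{(1,0),(0,1)\}$ we have $\lambda_\xi\le4\pi^2/N^2$. At these two frequencies, the Fourier coefficient of $\kappa$ is therefore at least $1/(40\log N)$.

Compare the rows of $F^0$ at $(x,a)$ and $(x',a')$. Suppose first that $a\ne a'$. The mean of a row does not depend on $x$, and the denominators of $F^0$ are at most $5$. The two means thus differ by at least $1/(25J)$.

Suppose next that $a=a'$ and $x\ne x'$. Choose $\xi\in\{(1,0),(0,1)\}$ with $\chi_\xi(x)\ne\chi_\xi(x')$, so that $|\chi_\xi(x)-\chi_\xi(x')|\ge4/N$. In the expansion
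$$F^0((x,a),(y,b))=\sum_{k\ge0}\frac{\kappa(x-y)^k}{(2+a+b)^{k+1}},$$
every term has nonnegative Fourier coefficients. Hence the average of $F^0((x,a),(y,b))\chi_\xi(y)$ over $(y,b)$ equals $\gamma\chi_\xi(x)$, where $\gamma$ does not depend on $x$. The term $k=1$ gives $\gamma\ge1/(640\log N)$. The two rows are then at $L^1$ distance at least $4\gamma/N\ge1/(160J)$.

Since $|X|=N^2J$, the set $X$ is $1/(320J)$-separated for large $N$. Take the largest $N$ with $320J\le1/\delta$.

*The star.* Here $r(x,y)=\mathbf 1_{x\ne y}$ on the core. If $a\ne a'$, the row means differ by at least $1/(16J)$. If $a=a'$ and $x\ne x'$, the rows differ by at least $1/12$ on the leaves of $x$. Their distance is then at least $M^{-1/p}/12\ge1/(12J)$.

Since $|X|=MJ$, we have $|X|^{-1/p}=o(1/J)$. So $X$ is $1/(32J)$-separated for large $J$. Take $J=\lfloor1/(32\delta)\rfloor$. ∎

*Proof of the lower bounds in Theorem 1.* Put $\delta=5\varepsilon$, and take a $\delta$-separated set $X$ of size $s$ from Proposition 1. Use the torus if $p<2$ and the star otherwise. Let $n$ be a multiple of $s$, let $\tau$ be balanced, and let $G=H_\tau$ be given by Lemma 4 with $\eta=\delta/40$.

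Let $B$ be block-constant for a partition with at most $s/2$ blocks and $T'$ further singletons, where $T'$ is fixed. A row of $B$ is at distance less than $\delta/2$ from at most one of the $s$ distinct rows of $W^\tau$. Thus at most $n/2+T'$ vertices have a row error below $\delta/2$. It follows that
$$\|R^G-B\|_p\ge\frac\delta2\Big(\frac12-\frac{T'}n\Big)-\eta-e_n=\frac98\varepsilon-o(1).\tag{B.6}$$
This proves the bound for block-constant matrices.

Now let $H$ be a $(K,T')$-blockmodel with $K\le s/2$. Vertices in one block are exchangeable, so $\mathbb ER^H$ agrees off the diagonal with such a matrix $B$. By Jensen's inequality and (B.6),
$$\mathbb E\,\rho_p(G,H)\ge\|R^G-\mathbb ER^H\|_p\ge\|R^G-B\|_p-n^{-1/p}>\varepsilon$$
for large $n$. Hence $K_p(\varepsilon)>s/2$. ∎

### B.5 Counting Distinguishable Graphs

*Proof of Theorem 3.* The graphs $H_\tau$ used in the upper bound of Theorem 1 number at most $K2^{T^2}K^n$, where $K=O(\varepsilon^{-q-1})$ and $T$ does not depend on $n$. This gives the upper bound.

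For the lower bound, put $\delta=\varepsilon\log(1/\varepsilon)$. Proposition 1 gives a $\delta$-separated set $X$ of size $s$, with
$$\log s=(q+1)\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$
Let $n'=s\lfloor n/s\rfloor$. There are $s^{n-o(n)}$ balanced labelings $\tau$ of $[n']$. Extend each of them to $[n]$ arbitrarily, and form $H_\tau$ with $\eta=\varepsilon$.

Suppose that $H_\tau$ lies in the ball of radius $\varepsilon$ around $G$, and let $B$ be the restriction of $R^G$ to $[n']$. For large $n$, we have $\|W^\tau-B\|_p\le3\varepsilon$ on $[n']$. By averaging, there are vertices $v_x\in\tau^{-1}(x)$, one for each $x\in X$, such that
$$\frac1{n's}\sum_{u\le n'}\sum_{x\in X}|W_{\tau(u)x}-B_{uv_x}|^p\le(3\varepsilon)^p .$$

Guess $\tau(u)$ by finding the row of $W$ nearest to $(B_{uv_x})_{x\in X}$. A wrong guess requires a row error of at least $\delta/2$. So at most $(6\varepsilon/\delta)^pn\le6n/\log(1/\varepsilon)$ guesses are wrong.

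Given $G$, the labeling is determined by the vertices $v_x$, the set of wrong guesses, and their corrections. One ball therefore accounts for at most $n^s2^ns^{6n/\log(1/\varepsilon)}$ labelings. We conclude that
$$\liminf_n\frac1n\log\mathcal N_p(n,\varepsilon)\ge\Big(1-\frac6{\log(1/\varepsilon)}\Big)\log s-\log2 .\qquad∎$$

### B.6 Relative Errors

*Proof of Theorem 4.* The function
$$d(a,b)=\frac{|a-b|}{a+b}=\tanh\big(\tfrac12|\log(a/b)|\big)$$
is a metric on $[0,\infty)$, because $\tanh$ is increasing and subadditive on $[0,\infty]$. Put $\delta=\varepsilon/12$, $\beta=1/n$, $t(x,v)=\beta+r(x,v)$, and $\Lambda=\log(1+2n^2)$.

Fix $o$, write $a_x=r(o,x)\in[0,n)$, and define
$$\Psi(a)=\frac1n\sum_v\int_0^a\frac{dy}{\beta+|y-a_v|}.$$
We have $\Psi(n)\le2\Lambda$. Cut $[0,n)$ into at most $1+2\Lambda/\delta$ half-open intervals, on each of which $\Psi$ increases by at most $\delta$.

Consider one interval, with right endpoint $a$. To each $x$ with $a_x$ in the interval, attach a leaf $x'$ through a resistance $a-a_x$. For $y\ge a_x$, the triangle inequality gives $r(x,v)+y-a_x\ge|y-a_v|$. Therefore
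$$\frac1n\sum_v\log\frac{t(x',v)}{t(x,v)}=\frac1n\sum_v\int_{a_x}^a\frac{dy}{\beta+r(x,v)+y-a_x}\le\delta .$$
So the mean over $v$ of $d(t(x,v),t(x',v))$ is at most $\delta/2$.

The leaves $x'$ lie on a sphere about $o$, and $\beta\le t(x',v)\le\beta+2n$. Average (B.2) over $v$ and apply the Cauchy–Schwarz inequality. This shows that at most $1+\Lambda/\delta^2$ rows $t(x',\cdot)$ can have pairwise mean distance above $\delta$. A maximal such family splits the vertices of the interval into cells, within which the rows $t(x,\cdot)$ have mean distance at most $3\delta$.

For $x\ne y$, comparison with the complete graph gives $r(x,v)+r(y,v)\ge r(x,y)\ge2\beta$. Hence
$$d(r(x,v),r(y,v))\le2\,d(t(x,v),t(y,v)).$$
Within a cell, the rows of $r$ thus have mean distance at most $6\delta$. Lemma 3(a) gives error $12\delta=\varepsilon$, with at most $(1+2\Lambda/\delta)(1+\Lambda/\delta^2)$ blocks.

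For optimality, use (B.6) with $p=1$ and $T'=0$. Since $s$ and $T$ are polynomial in $1/\varepsilon$, we have $e_n<\varepsilon/8$ for some admissible $n$ that is polynomial in $1/\varepsilon$. On $X$ we have $R^\Gamma\le4/5+\eta<1$, so $G$ is connected apart from its unused connectors. Attach these as leaves, which changes only entries already counted in $e_n$.

If $B$ satisfies the conclusion of the theorem for this graph, then $B/(1+B)$ is within $\varepsilon$ of $R^G$ by Remark 2. So $B$ has more than $s/2=\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ blocks, while $\log n=O(\log(1/\varepsilon))$. ∎

### B.7 Growing Networks

*Proof of Theorem 5.* Resistances do not increase along the sequence, so
$$\rho_1(G_t,G_{t'})=\big|\,\|R^{G_t}\|_1-\|R^{G_{t'}}\|_1\big|.$$
Hence some set of at most $1+3/\varepsilon$ snapshots approximates every snapshot within $\varepsilon/3$. Apply Theorem 2(b) with error $\varepsilon/3$ to each of them, and take the common refinement. Lemma 3(a) gives the upper bound.

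For the lower bound, let $m=\lfloor1/(600\varepsilon)\rfloor$. Take a star whose leaves are the words $\omega\in\{0,1\}^m$. At time $t\in[m]$, give the edge to $\omega$ the resistance
$$a_t(\omega)=1-\frac{t+\omega_t}{2m+2},$$
which does not increase with $t$.

Apply Lemma 4 at each time, with $X$ the whole star, $\eta=\varepsilon/2$, and a fixed labeling that uses only the leaves and is balanced on them. The rounding in that lemma is monotone, so the resulting graphs can be taken nested. For small $\varepsilon$ and large $n$, we have $\eta+e_n+2^{-m}\le\varepsilon$. At time $t$, the matrix $F$ is then within $\varepsilon$ of the matrix with entries
$$\frac1{1+a_t(\tau(u))+a_t(\tau(v))}.$$
The mean of row $u$ of this matrix takes one of two values, according to the bit $\tau(u)_t$. These values are at least $1/(18(m+1))$ apart.

Suppose that one partition with $K$ blocks gives error at most $\varepsilon$ at all times. At time $t$, round the row means of the block-constant approximation of $F$ to the nearer of the two values. This guesses $\tau(u)_t$ from the block of $u$, and the guess fails for a fraction at most $72(m+1)\varepsilon\le1/8$ of the vertices.

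Each block thus guesses a word of length $m$. By Markov's inequality, at least half of the vertices have a label within Hamming distance $m/4$ of their block's word. By Hoeffding's inequality, a Hamming ball of this radius contains a fraction at most $e^{-m/8}$ of all words. Therefore $K\ge\frac12e^{m/8}$. ∎
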